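# On Neural Networks as Finite Tree-Structured Graphical Models, at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Thomson, Nassif, Engelhard and Page showed that the probabilities and gradients of a sigmoid neural network are the limit, as $L\to\infty$, of exact inference in a tree-structured Markov network with $L$ copies of each parent neuron. The error of their tree is of order $1/L$. We construct a binary pairwise tree with the same number of copies whose error is $L^{-(2-o(1))L}$, for probabilities and gradients alike and for every feedforward architecture. We prove that the constant $2$ is optimal, even among models with arbitrary graphs and state spaces that place the same total weight on the input. The number of copies needed for accuracy $\varepsilon$ thus falls from order $1/\varepsilon$ to $(\frac12+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. We also show that variables with $O(\log(1/\varepsilon))$ states can replace the $L$-fold copying, and that ReLU networks need only two copies at any accuracy.

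## 1 Introduction

A deep neural network (DNN) computes a prediction, whereas a probabilistic graphical model (PGM) specifies a joint distribution on which many queries can be posed. Li et al. [1] connected the two. They unroll a sigmoid DNN into a tree, replace each parent by $L$ copies, and divide the weights by $L$. As $L\to\infty$, exact inference in the resulting Markov network recovers the forward pass, and its likelihood gradient recovers backpropagation. The convergence is slow, however. Accuracy $\varepsilon$ costs order $1/\varepsilon$ copies per edge, and hence order $\varepsilon^{-K}$ variables for $K$ hidden layers.

In this paper we determine how many copies are needed. The results are:

- **A superexponential rate.** If the weights between neurons are at most $W$ in magnitude, then $L\ge W$ copies give error $O\big((2W/(5L))^{2L}\big)$ in probabilities and gradients. The model is still a binary pairwise tree with positive potentials (Theorems 3.1 and 3.2).
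- **A matching lower bound.** Already for one hidden neuron, no conditional random field with the same total input weight has error below $L^{-(2+o(1))L}$ (Theorem 4.1).
- **A depth-independent exponent.** With multi-state variables, the number of nodes does not depend on $\varepsilon$, and the potentials have $O(\log^2(1/\varepsilon))$ entries at any fixed depth (Theorem 4.2).
- **ReLU networks.** Two copies per edge suffice at every accuracy (Theorem 5.1). In [1] this case is sketched through the infinite sum of sigmoids of Nair and Hinton [2].

The closest earlier work is [1], whose unrolling and copying we retain. Thomson and Page [3] describe the same infinite tree by a finite logical program, and we know of no construction that improves its rate. Other work reads network computations as approximate inference, through unfolded mean field [4], chain graphs [5] or loopy belief propagation [6]. Here, as in [1], inference is exact.

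Our methods have several precedents. Martens et al. [7] simulate shallow networks by summing out the hidden units of a Boltzmann machine, and Calafiore et al. [8] prove universal approximation by scaled differences of log-partition functions. In approximate counting, trees of logarithmic size implement a prescribed constant field [9]; our trees must implement a function of the incoming field. The Padé approximants we use are classical, as is the rate $L^{-(2+o(1))L}$ for rational approximation of the exponential [10]. Our contribution is to attain that rate with positive potentials on a tree, and to show that general PGMs, whose odds need not be rational functions, cannot exceed it. The lower bound adapts Gonchar's idea that very fast approximation spreads through the complex plane [11], and obtains its sharp constant from Obrechkoff's inequality [12].

## 2 Background: Sigmoid Networks and the Cost of Averaging

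A sigmoid DNN is a finite directed acyclic graph of neurons. Given a real input vector $\vec x$, neuron $v$ has activation $\sigma(p_v)$, where $\sigma(p)=1/(1+e^{-p})$ and

$$p_v=b_v+\sum_j w_{vj}x_j+\sum_{u\in pa(v)}\theta_{vu}\,\sigma(p_u). \tag{1}$$

Here $pa(v)$ is the set of latent parents of $v$. Let $K$ be the largest number of edges on a directed path of neurons; for a layered network, this is the number of hidden layers. Let $N=\max_v|pa(v)|$, and let $W>0$ bound every $|\theta_{vu}|$. Put

$$B=\max_v\sum_{u\in pa(v)}|\theta_{vu}|,\qquad \Gamma=\sum_{k=1}^K (B/4)^k .$$

A pairwise Markov network gives each setting of its variables a probability proportional to a product of nonnegative node and edge potentials. As in [1], the observed inputs enter the potentials log-linearly, so the model is a conditional random field (CRF). On a tree, variable elimination sums out one subtree at a time and leaves a table on the neighboring variable.

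Consider the network with one hidden neuron and output pre-activation $\theta q$, where $q=\sigma(x)$. Variable elimination in the tree of [1] gives the output log-odds

$$L\log\big(1+q(e^{\theta/L}-1)\big)=\theta q+\frac{\theta^2q(1-q)}{2L}+O(L^{-2}). \tag{2}$$

The error is therefore of exact order $1/L$. In effect, that tree approximates $e^t$ by $(1+t/L)^L$.

A much better approximation of the same degree is the diagonal Padé approximant:

$$Q_L(t)=\sum_{k=0}^L\frac{(2L-k)!\,L!}{(2L)!\,k!\,(L-k)!}\,t^k,\qquad \frac{Q_L(t)}{Q_L(-t)}=e^t+O(t^{2L+1}). \tag{3}$$

The zeros of $Q_L$ are simple and have modulus at least $L+1$, as reviewed in Appendix A.

## 3 The Construction of Finite Tree-structured PGMs

We write true and false as $+1$ and $-1$. Fix an integer $L\ge W$. Going through the neurons in topological order, we build a tree $\mathcal T_v$ for each neuron $v$.

**a.** Create a root $S$. Give it the node potential $e^{\beta_v}$ when true and $1$ when false, where
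$$\beta_v=b_v+\sum_jw_{vj}x_j+\tfrac12\sum_{u\in pa(v)}\theta_{vu}.$$

**b.** For each parent $u$ and each zero $\zeta$ of $Q_L$, create a fresh copy of $\mathcal T_u$. Call its root $s_\zeta$, and write $\theta=\theta_{vu}$.

**c.** If $\zeta$ is real, join $s_\zeta$ to $S$ by the potential $1-\frac{\theta}{2\zeta}s_\zeta S$.

**d.** For each non-real pair $\zeta,\bar\zeta$, create one binary variable $A$, called a *hub*. Join it to $s_\zeta$, $s_{\bar\zeta}$ and $S$ by the potentials
$$1+\frac{\theta}{2|\zeta|}s_\zeta A,\qquad 1+\frac{\theta}{2|\zeta|}s_{\bar\zeta}A,\qquad 1-\frac{\operatorname{Re}\zeta}{|\zeta|}AS .$$

The PGM is the disjoint union of the trees $\mathcal T_v$, and we denote the root of $\mathcal T_v$ by $S_v$. Each tree has at most $(1+2NL)^K$ variables. All potentials are strictly positive. After moving factors into the node potentials, every edge potential takes the form used in [1]: an exponentiated weight when both ends are true, and $1$ otherwise.

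The hubs are what makes the faster rate possible. A copy attached directly to $S$ contributes a factor that is linear in its probability of being true, so it supplies one real zero. Two copies sharing a hub can supply a complex conjugate pair. Together the $L$ copies leave the table $Q_L(tS)$ on $S$, where $t$ is the weight times the centered activation of the parent. The odds of $S$ are thus multiplied by the Padé approximant of $e^t$. In Appendix B we make this precise and prove the following, with

$$\eta_L=\Big(\frac{2W}{5L}\Big)^{2L}.$$

**Theorem 3.1 (Matching Probabilities at Finite $L$).** *For every sigmoid DNN, integer $L\ge W$, real input $\vec x$ and neuron $v$, the log-odds $\hat p_v$ of $S_v$ satisfy $|\hat p_v-p_v|\le\Gamma\eta_L$. In particular,*

$$\big|P(S_v=+1\mid\vec x)-\sigma(p_v)\big|\le \tfrac14\Gamma\eta_L .$$

*Every copy of $S_v$ nested inside another tree is true with probability within $\frac14\Gamma\eta_L+\frac{W}{3L}$ of $\sigma(p_v)$.*

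So log-odds accuracy $\varepsilon$ holds whenever $L\ge\max\{W,\log(\Gamma/\varepsilon)\}$. For a fixed network and $\varepsilon\to0$, it holds with

$$L=\Big(\frac12+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}. \tag{4}$$

For the network in (2) with $\theta=1$, six copies give log-odds error below $2\times10^{-15}$. The tree of [1] needs about $6\times10^{13}$ copies to do the same.

The zeros $\zeta$ do not depend on the network, so the potentials are explicit smooth functions of its weights and biases, and the PGM can be trained in the same parameters. Let $O$ be the set of output neurons, with labels $y_o\in\{0,1\}$. Let $\mathcal L$ be minus the cross-entropy loss of the DNN. Let $\hat{\mathcal L}$ be the marginal log-likelihood of the event that $S_o=2y_o-1$ for all $o\in O$. Appendix C proves the following.

**Theorem 3.2 (Matching Gradients at Finite $L$).** *Under the same assumptions, for every weight or bias $\omega$ in (1),*

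$$\Big|\frac{\partial\hat{\mathcal L}}{\partial\omega}-\frac{\partial\mathcal L}{\partial\omega}\Big|\le |O|\,\max(1,\|\vec x\|_\infty)\,(1+\Gamma)\Big(e^{(K+2)(1+\Gamma)\eta_L}-1\Big).$$

The right side is $O(\eta_L)$. Letting $L\to\infty$ gives, for the new trees, both conclusions of [1, Theorems 3.1 and 3.2].

## 4 Implications and Extensions

Could a different model do better, perhaps with cycles, higher-order factors or unequal input weights? Let one input $x$ vary and hold the others fixed. Any finite CRF with a binary output $Y$ in which $x$ enters log-linearly has the form

$$P(Y,h\mid x)\propto\psi(Y,h)\,e^{x\lambda(Y,h)}. \tag{5}$$

Here $h$ ranges over the joint settings of the latent variables, $\psi\ge0$, and $\lambda$ is real. Call $\max\lambda-\min\lambda$ the *input strength*. If $x$ is joined by edges to $\{0,1\}$-valued variables, the strength is at most the sum of the absolute weights on those edges. In particular, $L$ copies of the neuron $\sigma(x)$ have strength $L$, however they are wired together. Appendix D proves the following.

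**Theorem 4.1 (Optimality).** *Let $f(x)$ be an output pre-activation of a sigmoid DNN, as a function of one input. Suppose its analytic continuation has a pole at distance $\alpha$ from the real axis. Fix a compact interval $I$ of positive length and a number $\gamma>2\alpha/\pi$. Then, for all sufficiently large $\tau$, every CRF of the form (5) with input strength at most $\tau$ satisfies*

$$\max_{x\in I}\big|P(Y=1\mid x)-\sigma(f(x))\big|\ge\tau^{-\gamma\tau}.$$

For $f(x)=\theta\sigma(x)$ with $\theta\ne0$, there is a pole at $i\pi$, so any $\gamma>2$ is allowed. Together with Theorem 3.1, this shows that the least error over all CRFs of strength at most $L$ is

$$L^{-(2+o(1))L},$$

and that a binary tree attains it. Hence (4), including its constant $\frac12$, cannot be improved by any way of wiring the copies that works for all networks.

The pole hypothesis also holds at every depth. Consider a chain $p_1=x$, $p_{k+1}=b_k+\theta_k\sigma(p_k)$ with all $\theta_k\neq0$. Since $\sigma$ takes every non-real value at some non-real point, we can solve $p_K=i\pi$ backward for $x$. This gives a pole of $p_{K+1}$.

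Theorem 3.1 gives the fast rate at the root $S_v$ and only $O(1/L)$ at its nested copies. This distinction is necessary. Take the network $p_Y=x_2+\theta\sigma(x_1)$, and any model proportional to $\psi(Y,h)\exp(x_2Y+x_1\sum_{k=1}^Lh_k)$ with copies $h_k\in\{0,1\}$. Its output log-odds are $x_2+g(x_1)$, where

$$g'(x_1)=\sum_{k=1}^L\big[P(h_k=1\mid Y=1,x_1)-P(h_k=1\mid Y=0,x_1)\big].$$

Suppose that, for all inputs, the output log-odds and the probability of every copy have error at most $\delta$. Sending $x_2\to\pm\infty$ shows that each conditional probability above is within $\delta$ of $\sigma(x_1)$, so $|g'|\le2L\delta$. Comparing $x_1=0$ with $x_1=1$ gives $|\theta|(\sigma(1)-\sigma(0))\le(2L+2)\delta$. Thus $\delta$ is at least of order $1/L$.

Copying still compounds across layers, so the size of our binary tree grows as the $K$th power of (4). Larger state spaces remove this power. The *unrolled tree* of an output $o$ has one node for each directed path of neurons ending at $o$. It is the result of the first step in [1], before any $L$-fold copying. Appendix E proves the following.

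**Theorem 4.2 (States in Place of Copies).** *Suppose the unrolled tree of $o$ has $m$ edges. For every integer $n\ge1$, there is a pairwise CRF on this tree, with positive potentials, a binary root and at most $1+n\lceil e^2W\rceil^K$ states per node, whose root log-odds are within $2me^{-n}$ of $p_o$ for every input. For a fixed network, its input strength is $O(n)$.*

Thus strength $O(\log(1/\varepsilon))$ suffices for any fixed network, whatever its depth. Whenever Theorem 4.1 applies, this is optimal up to a factor $O(\log\log(1/\varepsilon))$.

## 5 Beyond Sigmoid Activations: Two Copies Suffice for ReLU

Now replace $\sigma(p_u)$ in (1) by $(p_u)_+=\max(p_u,0)$, keeping $\sigma(p_o)$ as the output probability. Because ReLU is homogeneous, we can gain accuracy by scaling the copies while keeping their number fixed.

Fix $M\ge\max(2,2W)$. For each neuron $v$ and scale $c>0$, define a tree $\mathcal R_v(c)$ on $\{0,1\}$-valued variables.

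**a.** Create a root $H$ with node potential $\exp\big(cH(b_v+\sum_jw_{vj}x_j)\big)$.

**b.** For each parent $u$, attach a copy of $\mathcal R_u(c(M+\theta_{vu}))$, with root $h$, by the potential $\mathbf 1[h\le H]$.

**c.** For each parent $u$, also attach a copy of $\mathcal R_u(cM)$, with root $h'$, by the potential $\mathbf 1[h'\le1-H]$.

The PGM is the disjoint union of the trees $\mathcal R_v(1)$. Its graph does not depend on $M$, and each tree has at most $(2N+1)^K$ variables. Appendix F proves the following.

**Theorem 5.1 (Matching ReLU Networks).** *For every input and neuron $v$, the root log-odds of $\mathcal R_v(1)$ are within $(2N+1)^KW/M$ of $p_v$. At any input and parameter setting where no hidden pre-activation is zero, the gradient of the marginal log-likelihood converges to that of minus the cross-entropy loss, exponentially fast in $M$.*

## 6 Conclusion, Limitations, and Future Work

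A sigmoid DNN agrees with exact inference in a finite binary tree up to an error that is superexponentially small in the number of copies, and the exponent is optimal. The same tree reproduces the gradients at the same rate.

Several questions remain. We have determined the optimal number of copies per edge, but not the smallest total size of a binary tree for a deep network. All our trees are exponential in the depth, as is the unrolled tree. The lower bound concerns an input ranging over an interval, and it measures total input weight. It therefore bounds the number of variables only when input weights and state spaces are bounded. Theorem 4.2 treats probabilities only, and the ReLU trees use large weights and hard constraints. Finally, we have run no experiments. The calibration method of [1] approximates sampling in the infinite tree, and it would be useful to compare it with exact sampling in the finite trees built here.

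## Appendix A. Properties of the Padé Polynomial

These estimates belong to the classical theory of Padé and Bessel polynomials [13]. We prove them with the constants we need. Write $Q=Q_L$ and $\ell(t)=\log\big(Q(t)/Q(-t)\big)$.

**Lemma A.1.** *The zeros of $Q$ are simple and have modulus at least $L+1$. If $L\ge W$ and $t\in[-W/2,W/2]$, then*
$$|\ell'(t)-1|\le\eta_L,\qquad |\ell(t)-t|\le\eta_L|t|/3 .$$

*Proof.* Comparing coefficients in (3) gives $tQ''-(t+2L)Q'+LQ=0$. Since $Q(0)=1$, every zero is a regular point of this equation. A double zero would force $Q\equiv0$, so the zeros are simple.

Let $\zeta$ be a zero of least modulus. The equation gives
$$\zeta+2L=\frac{\zeta Q''(\zeta)}{Q'(\zeta)}=2\sum_{\zeta'\ne\zeta}\frac1{1-\zeta'/\zeta},$$
where the sum is over the other zeros. For $|z|\ge1$ and $z\neq1$ we have $\operatorname{Re}\frac1{1-z}\le\frac12$. Hence $\operatorname{Re}\zeta+2L\le L-1$, and $|\zeta|\ge L+1$.

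Next, $Q(t)Q(-t)(\ell'(t)-1)$ is a polynomial of degree $2L$ with leading coefficient $\pm(L!/(2L)!)^2$. By (3) it vanishes to order $2L$ at $0$, so it is a monomial. For $|t|\le W/2$,
$$|Q(t)Q(-t)|=\prod_\zeta|1-t^2/\zeta^2|\ge(3/4)^L .$$
Also $(2L)!/L!\ge\exp\int_L^{2L}\log s\,ds=(4L/e)^L$. Therefore
$$|\ell'(t)-1|\le\Big(\frac{e|t|}{2\sqrt3\,L}\Big)^{2L}\le\Big(\frac{4|t|}{5L}\Big)^{2L}\le\eta_L .$$
Integrating the middle bound from $0$ gives $|\ell(t)-t|\le\eta_L|t|/(2L+1)$. ∎

## Appendix B. A Proof of the Probabilities by Variable Elimination

Fix an edge $u\to v$ of weight $\theta$. In a copy of $\mathcal T_u$, eliminate every variable except its root $s$. The remaining table is proportional to $(1+\mu s)/2$, where $\mu=2\sigma(\hat p_u)-1$. Put
$$t=t_{vu}=\frac{\theta\mu}2=\theta\big(\sigma(\hat p_u)-\tfrac12\big),$$
so that $|t|\le|\theta|/2$. For any constant $c$, we have $\sum_s\frac{1+\mu s}2(1+cs)=1+c\mu$.

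For a real zero $\zeta$, eliminating $s_\zeta$ thus leaves the table $1-tS/\zeta$. For a conjugate pair, eliminating both copies and then the hub leaves a table proportional to
$$\begin{aligned}
\frac12\sum_{A=\pm1}\Big(1-\frac{\operatorname{Re}\zeta}{|\zeta|}AS\Big)\Big(1+\frac{tA}{|\zeta|}\Big)^2
&=1-\frac{2\operatorname{Re}\zeta}{|\zeta|^2}\,tS+\frac{t^2}{|\zeta|^2}\\
&=\Big(1-\frac{tS}\zeta\Big)\Big(1-\frac{tS}{\bar\zeta}\Big).
\end{aligned}$$
The product over all zeros is $Q(tS)$. Multiplying over the parents and taking log-odds gives the exact recursion
$$\hat p_v=\beta_v+\sum_{u\in pa(v)}\ell(t_{vu}). \tag{B.1}$$

Subtracting (1) gives
$$\hat p_v-p_v=\sum_{u\in pa(v)}\Big[\ell(t_{vu})-t_{vu}+\theta_{vu}\big(\sigma(\hat p_u)-\sigma(p_u)\big)\Big].$$
By Lemma A.1 and $|\sigma'|\le\frac14$,
$$|\hat p_v-p_v|\le\frac B4\Big(\eta_L+\max_{u\in pa(v)}|\hat p_u-p_u|\Big).$$
The error is zero when $v$ has no latent parents. Induction on depth gives $|\hat p_v-p_v|\le\Gamma\eta_L$.

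Finally, a nested copy of $\mathcal T_v$ meets the rest of its tree through a single edge at its root $s$. That edge has potential $1+css'$ with $|c|\le W/(2(L+1))<\frac12$. Eliminating everything outside the copy leaves a table proportional to $1+c's$, with $|c'|\le|c|$. This changes the log-odds of $s$ by at most
$$\log\frac{1+|c|}{1-|c|}\le\frac83|c|\le\frac{4W}{3L},$$
and so changes its probability by at most $W/(3L)$. This proves Theorem 3.1. ∎

## Appendix C. A Proof of the Gradient Bound

The trees are independent given $\vec x$, so
$$\hat{\mathcal L}=\sum_{o\in O}\big[y_o\hat p_o-\log(1+e^{\hat p_o})\big].$$
The same formula without hats gives $\mathcal L$.

Let $\omega$ be a parameter of neuron $v$. The chain rule applied to (B.1) gives
$$\frac{\partial\hat{\mathcal L}}{\partial\omega}=\sum_{o\in O}\ \sum_{\pi:v\leadsto o}\big(y_o-\sigma(\hat p_o)\big)\,\hat d_\omega\prod_{(u\to u')\in\pi}\theta_{u'u}\,\sigma'(\hat p_u)\,\ell'(t_{u'u}).$$
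Here $\pi$ ranges over directed paths, including the empty path when $v=o$. The factor $\hat d_\omega$ equals $1$ for $\omega=b_v$, equals $x_j$ for $\omega=w_{vj}$, and equals $\frac12+(\sigma(\hat p_u)-\frac12)\ell'(t_{vu})$ for $\omega=\theta_{vu}$. The derivative of $\mathcal L$ is the same expression with hats removed and $\ell'$ replaced by $1$.

Put $\delta=(1+\Gamma)\eta_L$ and $X=\max(1,\|\vec x\|_\infty)$. We compare corresponding factors using Theorem 3.1 and Lemma A.1.

- The residual $y_o-\sigma(p_o)$ has modulus at most $1$ and changes by at most $\Gamma\eta_L/4\le\delta$.
- The factor $d_\omega$ has modulus at most $X$ and changes by at most $\Gamma\eta_L/4+\eta_L/2\le\delta$.
- An edge factor has modulus at most $|\theta_{u'u}|/4$. Since $|(\log\sigma')'|\le1$, it is multiplied by a number between $e^{-\Gamma\eta_L}(1-\eta_L)$ and $e^{\Gamma\eta_L}(1+\eta_L)$. Such a number is within $e^\delta-1$ of $1$.

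If $|a_i|\le A_i$ and $|\hat a_i-a_i|\le A_i(e^\delta-1)$ for $i=1,\dots,k$, then expanding the product gives
$$\Big|\prod_i\hat a_i-\prod_ia_i\Big|\le(e^{k\delta}-1)\prod_iA_i .$$
Each path term has at most $K+2$ factors. For each $o$, the sum of $\prod_{\pi}|\theta_{u'u}|/4$ over all paths ending at $o$ is at most $1+\Gamma$. Summing over paths and outputs proves Theorem 3.2. ∎

## Appendix D. A Proof of the Lower Bound

We use four published results.

1. *Limits of subharmonic functions* [14, §3.4]. Let $u_k$ be subharmonic and locally uniformly bounded above on an open set, and let $u=\limsup u_k$. The upper semicontinuous regularization $u^*$ is subharmonic and equals $u$ outside a polar set. If $u\le c$ for a constant $c$, then $\max(u_k,c)\to c$ locally uniformly.
2. *Extended Liouville theorem* [14, §3.6]. A subharmonic function that is bounded above on the complement of a closed polar subset of $\mathbb C$ is constant. Countable sets are polar, and intervals of positive length are not.
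3. *Minimum modulus theorem* [15, Chapter I]. For $R,\delta>0$ there is a constant $C$ with the following property. If $g$ is entire and $g(x_0)=1$, then $\log|g(z)|\ge-C\log\max_{|z'-x_0|\le2eR}|g(z')|$ for $|z-x_0|\le R$, outside discs whose radii sum to at most $\delta$.
4. *Obrechkoff's inequality* [12]. A polynomial of degree $D$ with nonnegative coefficients has at most $2\varphi D/\pi$ zeros, counted with multiplicity, in $\{z\ne0:|\arg z|\le\varphi\}$, for $0<\varphi<\pi/2$.

**Setup.** Every pre-activation is holomorphic in $x$ outside a closed countable set $E$ disjoint from $\mathbb R$. This follows by induction. If $p_u$ is holomorphic on the connected set $\mathbb C\setminus E$ and real on $\mathbb R$, then the zeros of $1+e^{-p_u}$ are non-real and have no limit point outside $E$, so we may add them to $E$.

Let $z_0$ be the given pole of $f$. After deleting removable points from $E$, it is isolated in $E$. Choose $0<r<\min(\alpha,\frac12)$ so that the disc $|z-z_0|\le r$ meets $E$ only at $z_0$, and so that
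$$2(\alpha+r)/\pi<\gamma. \tag{D.1}$$

Suppose the theorem fails. Then there is a sequence $\tau\to\infty$ of CRFs with strength at most $\tau$ and error below $e^{-\Lambda}$ on $I$, where $\Lambda=\gamma\tau\log\tau$. All asymptotic notation refers to this sequence.

Subtracting a constant from $\lambda$, we may assume $0\le\lambda\le\tau$. Put
$$Z_y(z)=\sum_h\psi(y,h)e^{z\lambda(y,h)},\qquad y=0,1.$$
Fix $x_0\in I$. Since $Z_1(x_0)/Z_0(x_0)\to e^{f(x_0)}$, we may rescale $\psi$ so that $Z_0(x_0)=1$ and $Z_1(x_0)=O(1)$. Nonnegativity of $\psi$ gives
$$|Z_y(z)|\le Z_y(x_0)\,e^{\tau|z-x_0|}. \tag{D.2}$$

**Step 1: the approximation extends to complex inputs.** Let $F=Z_1e^{-f}-Z_0$. By (D.2), $|F|\le e^{O(\tau)}$ on each compact subset of $\mathbb C\setminus E$. On $I$,
$$F=(1+e^{-f})(Z_0+Z_1)\big(P(Y=1\mid x)-\sigma(f)\big),$$
so $|F|\le e^{-\Lambda+O(\tau)}$ there.

Consider the subharmonic functions $u_\tau=\max(-1,\Lambda^{-1}\log|F|)$. Since $\tau/\Lambda\to0$, they are locally uniformly bounded above. Their upper limit $u$ satisfies $u\le0$ on $\mathbb C\setminus E$ and $u=-1$ on $I$. By results 1 and 2, $u^*$ is constant, and the constant is $-1$ because $I$ is not polar. The last part of result 1 now gives
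$$|F|\le e^{-(1-o(1))\Lambda}\quad\text{uniformly on }r/2\le|z-z_0|\le r. \tag{D.3}$$

**Step 2: the zeros near the pole have prescribed power sums.** Apply result 3 to $Z_0$, with $R=|z_0-x_0|+r$ and $\delta=r/8$. The circles about $z_0$ that meet an exceptional disc have radii in a set of measure at most $r/4$. Hence there is $\rho\in[r/2,r]$, depending on $\tau$, such that $|Z_0|\ge e^{-O(\tau)}$ on $|z-z_0|=\rho$.

By (D.3), $\phi=\log(1+F/Z_0)$ is single-valued and holomorphic near this circle, and
$$Z_1/Z_0=e^{f+\phi},\qquad \epsilon:=\max_{|z-z_0|=\rho}|\phi|\le e^{-(1-o(1))\Lambda}. \tag{D.4}$$
The argument principle shows that $Z_1$ and $Z_0$ have the same number $n$ of zeros inside the circle. Write these as $z_0+a_k$ and $z_0+a_k'$ respectively, for $k=1,\dots,n$.

Let $\sum_{j=1}^df_j(z-z_0)^{-j}$ be the principal part of $f$, with $f_d\ne0$, and put $f_j=0$ for $j>d$. Integrate $(z-z_0)^j(Z_1'/Z_1-Z_0'/Z_0)$ around the circle, treating the $\phi'$ term by parts. This gives
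$$\Big|\sum_{k=1}^n\big(a_k^j-(a_k')^j\big)+jf_j\Big|\le j\rho^j\epsilon\qquad(j\ge1). \tag{D.5}$$

**Step 3: positivity limits the number of zeros.** Fix one CRF in the sequence. For a positive integer $J$, replace each $\lambda$ in $Z_0$ by $\lfloor J\lambda\rfloor/J$. The resulting function is $q_J(e^{z/J})$, where $q_J$ is a polynomial of degree at most $J\tau$ with nonnegative coefficients. It converges to $Z_0$ locally uniformly as $J\to\infty$.

For large $J$, Hurwitz's theorem gives it $n$ zeros in $|z-z_0|<\rho$, and $n$ more in the conjugate disc. The two discs are disjoint because $r<\alpha$. The map $z\mapsto e^{z/J}$ sends their union injectively into the sector $|\arg|\le(\alpha+r)/J$. Result 4 gives $2n\le2(\alpha+r)\tau/\pi$, that is,
$$n\le(\alpha+r)\tau/\pi. \tag{D.6}$$

**Step 4: so few zeros cannot satisfy (D.5).** Define
$$U(\xi)=\sum_{k=1}^n\Big(\frac{a_k}{1-a_k\xi}-\frac{a'_k}{1-a'_k\xi}\Big),\qquad G(\xi)=\sum_{j=1}^djf_j\xi^{j-1}.$$
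The polynomial $G$ is nonzero and does not depend on $\tau$. Since $\rho\le\frac12$, expanding $U$ in powers of $\xi$ and using (D.5) gives $|U+G|\le2\epsilon$ on $|\xi|\le1$.

Let $a$ range over the $2n$ numbers $a_k,a'_k$, and put
$$\Phi(\xi)=\big(U(\xi)+G(\xi)\big)\prod_a(1-a\xi).$$
This is a polynomial of degree at most $2n+d$, bounded by $2\epsilon4^n$ on the unit disc. The maximum principle applied to $\xi^{2n+d}\Phi(1/\xi)$ gives
$$|\Phi(\xi)|\le2\epsilon\,4^n|\xi|^{2n+d}\qquad(|\xi|\ge1). \tag{D.7}$$

We find a point where $\Phi$ is large by averaging, with respect to area, over an annulus $\kappa\le|\xi|\le2\kappa$. For any $w$, the integral of $1/|\xi-w|$ over a disc of radius $2\kappa$ is at most its value for the disc centered at $w$, which is $4\pi\kappa$. Its mean on the annulus is therefore at most $4/(3\kappa)$.

It follows that $\kappa|a|/|1-a\xi|$ has mean at most $4/3$. The function $1/|1-a\xi|$ is at most $2$ if $|a|\le1/(4\kappa)$, and has mean at most $16/3$ otherwise. Hence some $\xi$ in the annulus satisfies
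$$\sum_a\frac{1+\kappa|a|}{|1-a\xi|}\le14n .$$
At this point $|U(\xi)|\le14n/\kappa$. Since $\log y\le y$, we also have $\prod_a|1-a\xi|\ge e^{-14n}$.

There is $g_0>0$ such that $|G|\ge g_0$ outside a fixed disc. By (D.6), taking $\kappa$ to be a sufficiently large constant multiple of $\tau$ ensures $14n/\kappa\le g_0/2$. Then $|\Phi(\xi)|\ge e^{-14n}g_0/2$. Comparing with (D.7) and using (D.6),
$$\log(1/\epsilon)\le2n\log\tau+O(\tau)\le\frac{2(\alpha+r)}\pi\,\tau\log\tau+O(\tau).$$
But (D.4) gives $\log(1/\epsilon)\ge(\gamma-o(1))\tau\log\tau$. This contradicts (D.1) and proves Theorem 4.1. ∎

## Appendix E. A Proof for Multi-state Variables

Put $n_0=1$ and $n_d=n\lceil e^2W\rceil^d$ for $d\ge1$. A node at distance $d$ from the root has states $k\in\{0,\dots,n_d\}$. If it represents neuron $v$, its node potential is $\exp\big(k(b_v+\sum_jw_{vj}x_j)\big)$. The bounds on the number of states and the input strength follow at once.

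Consider an edge of weight $\theta$ joining this node to a parent, whose states are $j\in\{0,\dots,n'\}$ with $n'=n_{d+1}$. Define the edge potential $\psi(k,j)$ by
$$\sum_{j=0}^{n'}\psi(k,j)z^j=\begin{cases}\displaystyle\sum_{r=0}^{n'}\frac{(k\theta)^r}{r!}\,z^r(1+z)^{n'-r},&\theta\ge0,\\[2ex]\displaystyle e^{k\theta}\sum_{r=0}^{n'}\frac{(k|\theta|)^r}{r!}\,(1+z)^{n'-r},&\theta<0.\end{cases}$$
The term $r=0$ makes every coefficient positive. Setting $z=e^p$ gives
$$\sum_j\psi(k,j)e^{jp}=(1+e^p)^{n'}\,e^{k\theta\sigma(p)}\cdot e^{-\mu}\sum_{r=0}^{n'}\frac{\mu^r}{r!}, \tag{E.1}$$
where $\mu=k\theta\sigma(p)$ if $\theta\ge0$, and $\mu=k|\theta|(1-\sigma(p))$ otherwise.

In both cases $0\le\mu\le Wn_d\le n'/e^2$. The last factor in (E.1) is one minus a Poisson tail, and that tail is at most $\mu^{n'}/n'!\le(e\mu/n')^{n'}\le e^{-n}$.

We claim that eliminating a subtree with $m'$ edges, rooted at a node representing $v$, leaves a table $Ce^{kp_v}\rho_k$. Here $C>0$ does not depend on $k$, and $(1-e^{-n})^{m'}\le\rho_k\le1$. This holds at the leaves. For the inductive step, positivity of $\psi$ carries the bounds on $\rho_j$ through the sum over $j$. By (E.1), each parent then contributes $e^{k\theta_{vu}\sigma(p_u)}$, up to a constant and one further factor in $[1-e^{-n},1]$. Multiplying by the node potential proves the claim.

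The log-odds error at the root is therefore at most $-m\log(1-e^{-n})\le2me^{-n}$. This proves Theorem 4.2. ∎

## Appendix F. A Proof for ReLU Networks

Write $\operatorname{sp}(z)=\log(1+e^z)=z_++g(z)$, where $g(z)=\log(1+e^{-|z|})$. Then $g(z)\le e^{-|z|}$, and $|g'(z)|\le e^{-|z|}$ for $z\ne0$. Let $\hat p_v(c)$ be the root log-odds of $\mathcal R_v(c)$. Variable elimination gives
$$\hat p_v(c)=c\Big(b_v+\sum_jw_{vj}x_j\Big)+\sum_{u\in pa(v)}\Big[\operatorname{sp}\big(\hat p_u(c(M+\theta_{vu}))\big)-\operatorname{sp}\big(\hat p_u(cM)\big)\Big]. \tag{F.1}$$

**Probabilities.** For $|\theta|\le M/2$, homogeneity gives $(c(M+\theta)p)_+-(cMp)_+=c\theta p_+$. For $\lambda\ge M/2$, the derivative of $\lambda\mapsto g(c\lambda p)$ has modulus at most $c|p|e^{-c\lambda|p|}\le1/(e\lambda)\le1/M$. Hence
$$\big|\operatorname{sp}(c(M+\theta)p)-\operatorname{sp}(cMp)-c\theta p_+\big|\le|\theta|/M,$$
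uniformly in $c$ and $p$.

Let $e_v=\sup_{c,\vec x}|\hat p_v(c)-cp_v|$. Since $\operatorname{sp}$ is $1$-Lipschitz, (F.1) gives $e_v\le\sum_{u\in pa(v)}(2e_u+W/M)$. By induction on depth, $e_v+W/M\le(2N+1)^KW/M$.

**Gradients.** Fix an input and parameters at which all hidden $p_u$ are nonzero. For each node of $\mathcal R_o(1)$, representing neuron $u$ at scale $c$, regard $\Delta=\hat p_u(c)-cp_u$ as a function of the network parameters.

At a non-root node, $c$ is a product of between $1$ and $K$ factors of the form $M$ or $M+\theta$. Thus $c\ge M/2$ and $\|\nabla(cp_u)\|=O(M^K)$. By the bound just proved, there is $\delta>0$ such that, for large $M$, the value $\hat p_u(c)$ has the sign of $p_u$ and modulus at least $\delta M$. In a neighborhood of the given parameters,
$$\operatorname{sp}(\hat p_u(c))=c\,(p_u)_++\mathbf 1[p_u>0]\,\Delta+g(\hat p_u(c)).$$
At the given parameters, the last term is at most $e^{-\delta M}$, and its gradient has norm at most $e^{-\delta M}\big(O(M^K)+\|\nabla\Delta\|\big)$.

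Substitute this identity into (F.1). The terms $c\,(p_u)_+$ combine with the node potential to give exactly the scaled pre-activation of the child. The child's $\Delta$ is therefore a signed sum of the last two terms over its at most $2N$ attached subtrees. Since $\Delta=0$ at the leaves, induction gives
$$|\Delta|+\|\nabla\Delta\|=O(M^Ke^{-\delta M})$$
at every node, including the root. The likelihood gradient is $\sum_o\big(y_o-\sigma(\hat p_o(1))\big)\nabla\hat p_o(1)$, so it differs from that of the DNN by $O(M^Ke^{-\delta M})$. This proves Theorem 5.1. ∎
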